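\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Worst-case contraction rates for empirical Bayesian drift estimation across a potential barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Waaij showed that a Gaussian prior on the periodic drift of a diffusion adapts to Sobolev smoothness when its scale, its smoothness, or both are chosen by marginal likelihood. Choosing both gave the largest adaptive range. We determine how far these results can be made uniform in the height $b$ of the potential barrier. Let $T$ be the observation time, and let $b$ lie between a large constant and $h\log T$, with $h<1$. For each procedure, on its known adaptive range, we find the worst-case $L^2$ contraction rate up to a factor $e^{\eps b}$, with $\eps$ arbitrarily small. None of the three is minimax, and the joint choice is the slowest. Its worst-case error can diverge while choosing the smoothness alone remains consistent. For $b=h\log T$ we also show that no subset of the hyper-parameter set that keeps an unbounded adaptive range can be minimax at two nearby smoothness levels.
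\end{abstract}

\subsubsection*{Summary}

We observe $dX_t=\theta_0(X_t)dt+dW_t$ up to time $T$. The drift is periodic, its $\beta$-Sobolev norm is $O(b)$, and its invariant density varies by a factor of at most $e^b$. The prior is the law of $s\sum_{k\le T}k^{-\alpha-1/2}Z_k\phi_k$. For a large constant $b$ and $\beta>1/2$, the worst-case rates have the form $T^{-\beta/(1+2\beta)}e^{(1-\gamma)b/2}$, up to a factor $e^{o(b)}$:
\[
\begin{array}{l|c}
\text{procedure}&\gamma\\\hline
\text{minimax}&1/(1+2\beta)\\
s\text{ estimated, best fixed }\alpha\text{ (which is }2\beta)&1/(1+4\beta)\\
\alpha\text{ estimated, }s\text{ fixed}&1/(1+2\beta)^2\\
\alpha\text{ and }s\text{ estimated}&0
\end{array}
\]
When $b$ is proportional to $\log T$, the differences become powers of $T$. For $\beta=1$ and $b=\frac34\log T$, up to factors $T^{o(1)}$, the minimax rate is $T^{-1/12}$, estimating $\alpha$ gives $T^{-1/24}$, and estimating both gives $T^{+1/24}$.

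\section{Introduction}

Let $X^T=(X_t:0\le t\le T)$ be a weak solution of
\[
dX_t=\theta_0(X_t)\,dt+dW_t,\qquad X_0=0,
\]
where $\theta_0$ belongs to the space $\mathring L^2(\mathbb T)$ of 1-periodic functions that are square integrable with mean zero on $[0,1]$. Gaussian priors for $\theta_0$ were proposed in \cite{PPRS}, with angles in molecular dynamics as an application. Their contraction rates were studied in \cite{PSZ,WZ}. Van Waaij \cite{W} proved that the rate $T^{-\beta/(1+2\beta)}$ is attained when the scale $s$, the smoothness $\alpha$, or both are selected by the marginal maximum likelihood estimator (MMLE). Joint selection covers every $\beta>0$, and is preferred there for that reason.

The proof in \cite{W} compares the $L^2$ norm with the random Hellinger metric. The constants in this comparison depend on the ratio $e^b$ of the largest to the smallest value of the invariant density. In molecular dynamics $b$ is the energy barrier divided by the temperature, so $e^b$ is often large. It therefore matters how much of this dependence comes from the proof and how much from the procedure.

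We answer this for all three procedures, with upper and lower bounds that match up to a factor $e^{\eps b}$ when $b$ is large and at most $h\log T$, $h<1$. For joint selection, the whole factor $e^{b/2}$ lost in the comparison of norms is really incurred. The one-parameter procedures lose less, except at the upper end of the adaptive range of scale selection, where there is a tie. Our lower bounds are worst-case statements, with drifts that depend on $T$. They do not contradict the theorem in \cite{W}, which concerns a fixed drift.

The MMLE for these priors is analysed in \cite{SVZ,KSVZ} for white noise and in \cite{SV} for regression. General upper and lower bounds are given in \cite{RS}. These works do not track a large contrast in the information available at different places. That the MMLE can be suboptimal for a loss other than the one induced by the likelihood is known for linear functionals \cite{Sz}. Posterior behaviour for metastable diffusions is considered in \cite{AM}, which addresses consistency on finite time scales rather than hyper-parameter selection.

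The closest work on unequal information concerns covariate shift. It is shown in \cite{MPW} that a likelihood ratio bounded by $B$ in effect divides the sample size by $B$. Kernel ridge regression with a penalty depending on $B$ attains the resulting rate up to a logarithm, while constrained least squares need not. Data-driven tuning in that setting is studied in \cite{Wa}. Our benchmark, Theorem~\ref{thm:minimax}, is the diffusion analogue of the minimax result in \cite{MPW}. To our knowledge, Theorems~\ref{thm:main} and~\ref{thm:nogo} have no counterpart in this literature.

\section{The barrier and the empirical posterior}

Let $\phi_{2j-1}=\sqrt2\sin(2\pi j\,\cdot)$ and $\phi_{2j}=\sqrt2\cos(2\pi j\,\cdot)$. Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and $\|\theta\|_\beta^2=\sum_kk^{2\beta}\ip{\theta}{\phi_k}^2$. The invariant probability density on the circle is $\rho_\theta(x)\propto\exp(2\int_0^x\theta)$. Fix $R\ge2$ and $h\in(0,1)$. For $b=b_T\in[2,h\log T]$ define
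\[
\Theta(\beta,b)=\{\theta\in\mathring L^2(\mathbb T):\ \|\theta\|_\beta\le Rb,\ \max\rho_\theta\le e^b\min\rho_\theta\},
\qquad n=Te^{-b}.
\]
The radius is proportional to $b$ because lowering the temperature multiplies the drift and the barrier by the same factor. The number $n\ge T^{1-h}$ is the effective observation time at the top of the barrier.

We use the procedures of \cite{W} unchanged. For $\lambda=(\alpha,s)$, the prior $\Pi_\lambda$ is the law of $s\sum_{k\le T}k^{-\alpha-1/2}Z_k\phi_k$, with independent standard normal $Z_k$. For a fixed $\delta>0$, let $\Lambda$ be a non-random subset of
\[
\Lambda_1=\{(\alpha,s):\ 1/2+\delta\le\alpha\le\sqrt{\log T},\ \ T^{-1/(4+4\alpha)}\le s\le T^\alpha\}.
\]
The MMLE $\hat\lambda$ is any measurable choice in $\Lambda$ at which
\[
\int\exp\Big(\int_0^T\theta(X_t)\,dX_t-\frac12\int_0^T\theta(X_t)^2dt\Big)\,d\Pi_\lambda(\theta)
\]
is at least half its supremum over $\Lambda$. The empirical posterior is $\Pi_{\hat\lambda}(\cdot\mid X^T)$.

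For $r=r(T,b)$, consider the following statements as $T\to\infty$:
\begin{align}
\sup_{\theta_0\in\Theta(\beta,b)}\E_{\theta_0}\Pi_{\hat\lambda}(\|\theta-\theta_0\|>e^{\eps b}r\mid X^T)&\to0,\label{eq:atmost}\\
\inf_{\theta_0\in\Theta(\beta,b)}\E_{\theta_0}\Pi_{\hat\lambda}(\|\theta-\theta_0\|\le e^{-\eps b}r\mid X^T)&\to0.\label{eq:atleast}
\end{align}
We say that the rate on $\Theta(\beta,b)$ is \emph{at most} $r$ if for every $\eps>0$ there is a $b_0$ such that \eqref{eq:atmost} holds whenever $b_0\le b_T\le h\log T$. The rate is \emph{at least} $r$ if the same is true of \eqref{eq:atleast}, and it \emph{equals} $r$ if both hold. Constant sequences $b_T$ are allowed. Throughout, $\nu=1/(1+2\beta)$.

\begin{theorem}\label{thm:main}
The rate of the empirical posterior on $\Theta(\beta,b)$ is as follows.
\begin{enumerate}
\item Let $\Lambda$ be the part of $\Lambda_1$ with a fixed $\alpha\ge1/2+\delta$, and let $0<\beta\le\alpha+1/2$. The rate equals
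\[
r_1=\max\Big\{T^{-\beta\nu}e^{\frac{\alpha}{1+2\alpha}b},\ \min\Big(1,\ T^{-\beta\nu}e^{\beta\nu\frac{2+2\alpha}{1+2\alpha}b}\Big)\Big\}.
\]
\item Let $\Lambda$ be the part of $\Lambda_1$ with a fixed $s>0$, and let $\beta\ge1/2+\delta$. The rate equals
\[
r_2=n^{-\beta/(2\beta+\log T/\log n)}.
\]
\item Let $\Lambda=\Lambda_1$ and $\beta>0$. The rate equals
\[
r_3=T^{-\beta\nu}e^{b/2}.
\]
\end{enumerate}
The same bounds hold in probability for the error of the posterior mean. They also hold for the discrete sets of \cite{W}, in which an estimated $\alpha$ is restricted to multiples of $1/\log T$ and an estimated $s$ to multiples of $T^{-1/(4+4\alpha)}$.
\end{theorem}

For constant $b$ this gives the last three rows of the table in the summary. For $b=h\log T$ we have
\[
r_2=T^{-\beta(1-h)^2/(1+2\beta(1-h))},\qquad r_3=T^{h/2-\beta/(1+2\beta)}.
\]
Thus $r_2\to0$ for every $h<1$, whereas $r_3\to\infty$ once $h>2\beta/(1+2\beta)$. All three rates exceed
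\[
r_0(\beta)=n^{-\beta/(1+2\beta)},
\]
which is the minimax rate by Theorem~\ref{thm:minimax} below.

One may hope to close the gap with a better set $\Lambda$. We consider all sets with
\begin{equation}\label{eq:range}
\inf_{(\alpha,s)\in\Lambda}(Ts^2)^{1/(1+2\alpha)}=T^{o(1)}.
\end{equation}
This condition is necessary for an unbounded adaptive range in the sense of \cite{W}; see the beginning of Section~\ref{sec:other}.

\begin{theorem}\label{thm:nogo}
Let $0<\beta<\beta'$, and let rates refer to the sequence $b=h\log T$.
\begin{enumerate}
\item Suppose that $(1-h)(1+2\beta')<1+2\beta$. Let $\Lambda\subseteq\Lambda_1$ be any sets satisfying \eqref{eq:range}, possibly depending on $T,h,\beta$ and $\beta'$. If the rate on $\Theta(\beta,b)$ is at most $r_0(\beta)$, then the rate on the smaller class $\Theta(\beta',b)$ is at least $r_0(\beta)$.
\item Suppose that $(1-h)(1+2\beta')>1+2\beta$. Then some sets $\Lambda\subseteq\Lambda_1$ satisfying \eqref{eq:range} give rate at most $r_0(\beta)$ on $\Theta(\beta,b)$, and a polynomially faster rate on $\Theta(\beta',b)$.
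\end{enumerate}
\end{theorem}

So, under \eqref{eq:range}, minimaxity at one smoothness level rules out any polynomial gain on a whole interval of higher levels. The levels at which the procedure is minimax form a discrete set: their values of $1+2\beta$ have ratios of at least $1/(1-h)$.

\begin{theorem}\label{thm:minimax}
For every $\beta>0$ there is a $C$ such that
\[
\liminf_{T\to\infty}\ \inf_{\tilde\theta}\sup_{\theta_0\in\Theta(\beta,b)}\PP_{\theta_0}\big(\|\tilde\theta-\theta_0\|\ge b^{-C}r_0(\beta)\big)\ge1/6,
\]
where the infimum is over all estimators. Some non-random $\lambda\in\Lambda_1$ gives a posterior with rate at most $r_0(\beta)$. Moreover, with $s=1$, there is a data-driven choice of $\alpha$, using $b$ but not $\beta$, that gives rate at most $r_0(\beta)$ for every $\beta\ge1/2+\delta$.
\end{theorem}

The loss in Theorem~\ref{thm:main} is therefore caused by the selection criterion.

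\section{The proof of Theorem \ref{thm:main}}\label{sec:main}

We state three propositions, prove the theorem from them, and prove the propositions in Sections~\ref{sec:noise}--\ref{sec:drifts}.

All statements are for large $T$. Positive constants $C,c$ do not depend on $T$, $b$, $\theta_0$ or a varying $\lambda$. We write $x\preceq y$ for $x\le b^Cy$, and $x\approx y$ for $x\preceq y\preceq x$. Since $2\le b\le\log T$, this notation absorbs constants, and $b^C=T^{o(1)}$. ``With high probability'' means with probability tending to one, uniformly in $b$ and in the drifts under consideration.

We describe $\lambda$ by
\[
p=1+2\alpha,\qquad N=(Ts^2)^{1/p},\qquad M=(ns^2)^{1/p}=Ne^{-b/p}.
\]
Hats, primes and subscripts on these letters refer to the corresponding $\lambda$. On $\Lambda_1$ we have $2<p\le1+2\sqrt{\log T}$, and the restriction on $s$ reads $T^{1/(1+p)}\le N\le T$. Roughly, the posterior resolves frequencies up to $N$ in the well and up to $M$ on the barrier, as the local bandwidth of a smoothing spline suggests \cite{Si}. The marginal likelihood charges for $N$, while the $L^2$ error is governed by $M$.

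Let $P_x$ be the projection onto the span of $\{\phi_k:k\le x\}$. Put $P=P_T$ and call its range $\cH$. The prior precision $A=A_\lambda$ on $\cH$ is given by
\[
A\phi_k=a_k\phi_k,\qquad a_k=s^{-2}k^p=T(k/N)^p=n(k/M)^p.
\]
Let $L$ be the periodic local time, so that $\|g\|_L^2:=\int_0^1g^2L=\int_0^Tg(X_t)^2dt$. Let $G$ be the operator $u\mapsto P(Lu)$ on $\cH$. Put $W(g)=\int_0^Tg(X_t)dW_t$ and $z=\sum_{k\le T}W(\phi_k)\phi_k$. For random $f\in\cH$, $W(f)$ means $\ip zf$. Completing the square shows that the posterior is Gaussian, with covariance and mean
\begin{equation}\label{eq:post}
S_\lambda=(A+G)^{-1},\qquad\hat\theta_\lambda=S_\lambda(P(L\theta_0)+z).
\end{equation}
Finally, let $\cE_\lambda(f)=\ip f{Af}+\|f-\theta_0\|_L^2$ for $f\in\cH$.

By \eqref{eq:rho} and Lemma~\ref{lem:lt} below, $n/2\le L\preceq T$ with high probability. Since $\sum_k\min(1,(x/k)^p)\le2x$ for $x>0$, this gives
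\begin{equation}\label{eq:trace}
\|S_\lambda\|\le2/n,\qquad\tr S_\lambda\le4M/n.
\end{equation}

\begin{proposition}\label{prop:mmle}
With high probability, the following hold for all $\lambda'\in\Lambda$.
\begin{enumerate}
\item[(i)] For all $f\in\cH$, $\ \hat N+\cE_{\hat\lambda}(\hat\theta_{\hat\lambda})\preceq p'N'+\cE_{\lambda'}(f)$.
\item[(ii)] If $A_{\lambda'}\le A_{\hat\lambda}$, then $\|\hat\theta_{\hat\lambda}-\hat\theta_{\lambda'}\|^2\preceq p'N'/n$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:fixed}
Fix $\bar p$ and $c>0$. With high probability, for all $\lambda\in\Lambda_1$ with $p\le\bar p$ and $N\le T^{1-c}$,
\[
\|\hat\theta_\lambda-\theta_0\|^2\preceq(M\vee1)^{-2(\beta\wedge p)}+M/n.
\]
\end{proposition}

The lower bounds use perturbations of a cosine potential, with its well at $0$ and its barrier at $1/2$. Let
\[
\theta_*(x)=-\tfrac\pi2(b-1)\sin2\pi x,\qquad d=\lceil b\rceil,\qquad\chi(x)=\sin^{2d}\pi x,\qquad e_k=\chi\phi_k/\|\chi\|.
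\]

\begin{proposition}\label{prop:drifts}
Fix $c>0$ and let $m$ be an integer with $T^c\le m\le T/2$. The two drifts below belong to $\Theta(\beta,b)$. The assertions hold with high probability, simultaneously for all $\lambda\in\Lambda_1$.
\begin{enumerate}
\item[(i)] Let $\theta_0=\theta_*+(2m)^{-\beta}e_m$, and suppose that $nm^{-2\beta}\ge T^c$. Then $\cE_\lambda(\theta_*)\preceq N+nm^{-2\beta}$. If $M\le m$, then $\|\hat\theta_\lambda-\theta_0\|\succeq m^{-\beta}$.
\item[(ii)] Let $\theta_0=\theta_*+m^{-\beta}\phi_m$ and $V=Tm^{-2\beta}$. Then
\[
\cE_\lambda(\theta_0)\preceq N+V(m/N)^p,\qquad\inf_{f\in\cH}\cE_\lambda(f)\succeq V\min\{1,(m/N)^p\}.
\]
\item[(iii)] Let $\theta_0$ be as in (ii), and let $m_0\in[T^c,m]$ be non-random. If $M\ge m_0$, then $\|\hat\theta_\lambda-\theta_0\|^2\succeq m_0/n$.
\end{enumerate}
\end{proposition}

\paragraph{Reduction to the posterior mean.}
By \eqref{eq:trace} and Gaussian concentration,
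\begin{equation}\label{eq:conc}
\begin{aligned}
\Pi_\lambda\big(\|\theta-\hat\theta_\lambda\|>2\sqrt{M/n}+t\mid X^T\big)&\le e^{-nt^2/4},\\
\Pi_\lambda\big(\|\theta-\theta_0\|\le t\mid X^T\big)&\le e^{-nt^2/4}\quad\text{if }\|\hat\theta_\lambda-\theta_0\|\ge2t.
\end{aligned}
\end{equation}
The second bound follows by projecting onto $\hat\theta_\lambda-\theta_0$. Each of our rates satisfies $nr^2\ge n^\nu$, so $ne^{-2\eps b}r^2\to\infty$ for small $\eps$. It therefore suffices to bound $\|\hat\theta_{\hat\lambda}-\theta_0\|^2+\hat M/n$ from above and $\|\hat\theta_{\hat\lambda}-\theta_0\|$ from below. We work on the events of the propositions.

\paragraph{Upper bounds.}
In each case $\Lambda$ contains a point $\lambda_0$ with $2\beta\le p_0\le C$ and $N_0\approx T^\nu$. In case 2 this is the point with $\alpha=\beta$. The Sobolev bound gives $\cE_{\lambda_0}(P_{N_0}\theta_0)\preceq TN_0^{-2\beta}\approx T^\nu$. By Proposition~\ref{prop:mmle}(i),
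\begin{equation}\label{eq:hell}
\hat N+\|\hat\theta_{\hat\lambda}-\theta_0\|_L^2\preceq T^\nu.
\end{equation}
Since $L\ge n/2$, $\hat M\le\hat N$ and $r_3^2=T^\nu/n$, this settles case 3.

In cases 1 and 2 the set $\Lambda$ is totally ordered: as $N$ increases, $M$ increases and $A$ decreases. Define $\lambda'\in\Lambda$ by
\[
M'=(ne^{-b/p})^\nu\vee1\quad\text{in case 1},\qquad p'=2\beta+\log T/\log n\quad\text{in case 2}.
\]
In case 1, the restriction $N'\ge T^{1/(1+p)}$ is equivalent to $M'\ge(ne^{-b/p})^{1/(1+p)}$, and this holds because $p\ge2\beta$. In both cases $p'$ is bounded, $T^c\le N'\le T^{1-c}$ and $1\le M'\le Cn^\nu$. Direct substitution gives
\begin{equation}\label{eq:balance}
nM'^{-2\beta}\preceq N',\qquad\text{and}\qquad nM'^{-2\beta}\approx N'\ \text{ if }M'>1.
\end{equation}
It also gives
\begin{equation}\label{eq:rates}
r_1^2=\max\{T^\nu e^{-b/p}/n,\ M'^{-2\beta}\},\qquad r_2^2\approx M'^{-2\beta}.
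\end{equation}

We claim that $\|\hat\theta_{\hat\lambda}-\theta_0\|^2\preceq M'^{-2\beta}+\hat M/n$. If $\hat N\ge N'$, then $\hat p\le p'$, and by \eqref{eq:hell} we may apply Proposition~\ref{prop:fixed} at $\hat\lambda$. This gives the claim, since $\hat p<\beta$ is possible only in case 2, where $\hat M^{-2\hat p}\approx n^{-2}$. The same proposition gives the claim if $M'=1$, which happens only in case 1. If $\hat N<N'$ and $M'>1$, combine Proposition~\ref{prop:mmle}(ii), Proposition~\ref{prop:fixed} at $\lambda'$, and \eqref{eq:balance}.

By \eqref{eq:hell}, $\hat M\preceq T^\nu e^{-b/p}$ in case 1, and $\hat M\approx\hat N^{\log n/\log T}\preceq n^\nu$ in case 2. The upper bounds now follow from \eqref{eq:rates}.

\paragraph{Lower bounds by oversmoothing.}
In cases 1 and 2, take the drift of Proposition~\ref{prop:drifts}(i) with $m=\lceil e^{\eps b}M'\rceil$. Its hypotheses hold for small $\eps$, because $N'^{\,\eps}\le m\le Cn^\nu T^\eps$. Proposition~\ref{prop:mmle}(i) with $f=\theta_*$, together with \eqref{eq:balance}, gives $\hat N\preceq N'$. Hence $\hat M\preceq M'$, and so $\hat M\le m$ once $b\ge b_0$. It follows that
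\[
\|\hat\theta_{\hat\lambda}-\theta_0\|\succeq e^{-\beta\eps b}M'^{-\beta}.
\]
This proves the lower bound in case 2. It also proves it in case 1 whenever the second term of the maximum in \eqref{eq:rates} is the larger.

\paragraph{Lower bounds by undersmoothing.}
The next lemma shows that a strong oscillation, which is detected in the well, forces a fine resolution on the barrier.

\begin{lemma}\label{lem:force}
Take the drift of Proposition~\ref{prop:drifts}(ii) and write $V=me^t$. There is a constant $C_0$ with the following property. If $0<v<t$ and $\Lambda$ contains a point $\lambda_0$ with
\[
b^{C_0}\big(p_0N_0+V(m/N_0)^{p_0}\big)\le me^v,
\]
then $\hat M\ge me^{-bv/(t-v)}$ with high probability.
\end{lemma}
\begin{proof}
Propositions~\ref{prop:mmle}(i) and~\ref{prop:drifts}(ii) give $\hat N+V\min\{1,(m/\hat N)^{\hat p}\}\le me^v<V$. Thus $m<\hat N\le me^v$ and $e^{t-\hat pv}\le e^v$. So $1/\hat p\le v/(t-v)$, and the lemma follows from $\hat M=\hat Ne^{-b/\hat p}$.
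\end{proof}

Let $m=\lfloor T^\nu e^{-\eps b}\rfloor$, so that $t\ge\eps b$. In case 1 put $p_0=p$. In case 3 fix $p_0\ge\max(2\beta,2+2\delta,1/\eps)$. Let $N_0=me^{t/(1+p_0)}$. This point is in $\Lambda$, because $N_0^{1+p_0}=Tm^{p_0-2\beta}\ge T$ and $N_0\le V\le T$. It satisfies $V(m/N_0)^{p_0}=N_0$.

For $b\ge b_0$ the lemma applies with $v=t/(1+p_0)+C\log b$, and $v/(t-v)\le1/p_0+\eps$. Hence
\[
\hat M\ge m_0:=me^{-b/p_0-\eps b}.
\]
In case 3, $m_0\ge T^c$ for small $\eps$. The same is true in the remaining part of case 1, since there $T^\nu e^{-b/p}\ge nM'^{-2\beta}\ge n^\nu$. Proposition~\ref{prop:drifts}(iii) yields
\[
\|\hat\theta_{\hat\lambda}-\theta_0\|^2\succeq e^{-2\eps b}\,T^\nu e^{-b/p_0}/n.
\]
As $\eps$ is arbitrary, this completes cases 1 and 3.

Every comparison point used above has bounded $p$. In the discrete sets it can be replaced by a point whose $p$ is larger by $O(1/\log T)$ and whose $N$ and $M$ differ by bounded factors. This affects only the constants. \qed

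\section{The proofs of Theorems \ref{thm:nogo} and \ref{thm:minimax}}\label{sec:other}

We first explain \eqref{eq:range}. If $\theta_0=0$, then $L\le2T$ with high probability, so $S_\lambda$ has $\lfloor N\rfloor$ eigenvalues of size at least $1/(3T)$. The posterior then cannot contract faster than $(\inf_\Lambda N/T)^{1/2}$. Contraction at rate $T^{-\beta/(1+2\beta)}$ for every $\beta$, even at this one drift, thus requires \eqref{eq:range}.

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
\emph{Part 1.} Let $\eps$ be small. Constants in exponents of $T$ will not depend on $\eps$. Take the drift of Proposition~\ref{prop:drifts}(i) with index $m_1=\lfloor n^\nu T^{-\eps}\rfloor$. By \eqref{eq:range} and Proposition~\ref{prop:mmle}(i), $\hat N\le n^\nu T^{3\beta\eps}$ with high probability.

If $\hat M\le m_1$, then by Proposition~\ref{prop:drifts}(i) and \eqref{eq:conc} the posterior has vanishing mass within distance $T^{\beta\eps/2}r_0(\beta)$ of $\theta_0$. By assumption, this event has vanishing probability. So for all large $T$ the non-random set $\Lambda$ contains a point $\lambda_0$ with
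\[
m_1<M_0\le N_0\le n^\nu T^{3\beta\eps}.
\]
Since $N_0/M_0=T^{h/p_0}$, this point has $1/p_0\le C\eps$.

Now take the drift of Proposition~\ref{prop:drifts}(ii), with $\beta'$ in place of $\beta$ and $m=\lfloor m_1T^{-1/p_0}\rfloor$. Then $V(m/N_0)^{p_0}\le1$ and $p_0N_0\le mT^{C\eps}$. As $m\le n^\nu$,
\[
t=\log(V/m)\ge\Big(1-\frac{(1-h)(1+2\beta')}{1+2\beta}\Big)\log T,
\]
and the bracket is positive. Lemma~\ref{lem:force} with $v=C\eps\log T$ gives $\hat M\ge n^\nu T^{-C\eps}$. By Proposition~\ref{prop:drifts}(iii), the error of the posterior mean is at least $T^{-C\eps}r_0(\beta)$. Now apply \eqref{eq:conc}.

\emph{Part 2.} For a fixed $p\ge\max(2\beta',2+2\delta)$, let $\Lambda$ consist of the points with this $p$ and $T^{1/(1+p)}\le N\le n^\nu$. Apply Propositions~\ref{prop:mmle}(ii) and~\ref{prop:fixed} at the point with $N'=n^\nu$. On $\Theta(\beta,b)$ they give
\[
\|\hat\theta_{\hat\lambda}-\theta_0\|^2+\hat M/n\preceq e^{2\beta b/p}r_0(\beta)^2.
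\]
The set also contains the point with $N=T^{1/(1+2\beta')}$. On $\Theta(\beta',b)$, the proof of \eqref{eq:hell} therefore bounds the same quantity by $b^CT^{1/(1+2\beta')}/n$. This is polynomially smaller than $r_0(\beta)^2=n^\nu/n$.

Finally, let $p=p_T\to\infty$ so slowly that $p_T\le\sqrt{\log T}$, the exceptional probabilities still vanish, and the factors $b^C$ are still $T^{o(1)}$. The resulting sets satisfy \eqref{eq:range}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The lower bound uses Assouad's method. Let $\mathcal I=\{k\in5d\mathbb N:k+2d<n^\nu\}$, so that $|\mathcal I|\approx n^\nu$. Section~\ref{sec:drifts} shows that the $e_k$, $k\in\mathcal I$, are orthonormal and orthogonal to $\theta_*$. Let $a^2=b^{-C}/n$ and $\theta_\sigma=\theta_*+a\sum_{k\in\mathcal I}\sigma_ke_k$, with signs $\sigma_k$. Then $\|\theta_\sigma-\theta_*\|_\beta^2\le n^{2\beta\nu}n^\nu a^2\le1$. By the same section, $\theta_\sigma\in\Theta(\beta,b)$ and $\int e_k^2\,T\rho_{\theta_\sigma}\preceq n$.

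Under $\theta_\sigma$, the log likelihood ratio for changing one sign is $W(g)-\|g\|_L^2/2$, with $g=\pm2ae_k$. By Lemma~\ref{lem:lt} and \eqref{eq:subg}, it is as small as we please in probability when $C$ and $T$ are large. So we may assume that neighbouring laws are within total variation distance $1/4$.

For any estimator, the signs of the $\ip{\tilde\theta}{e_k}$ are then wrong in an expected proportion of at least $3/8$, averaged over $\sigma$. For some $\sigma$, this proportion is therefore at least $1/4$ with probability at least $1/6$. On that event $\|\tilde\theta-\theta_\sigma\|^2\ge a^2|\mathcal I|/4\succeq r_0(\beta)^2$.

For the non-random choice take $p=2\beta+2+2\delta$ and $M=n^\nu$. Then $T^{1/(1+p)}\le N\le T^{\max(\nu,1/2)}$, and Proposition~\ref{prop:fixed} and \eqref{eq:conc} apply.

The data-driven choice is Lepski's rule \cite{Le}. Let $s=1$, and restrict $\alpha$ to the multiples of $1/\log T$ in $[1/2+\delta,\sqrt{\log T}]$. Let $\tilde\alpha$ be the largest such value for which
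\[
\|\hat\theta_{(\tilde\alpha,1)}-\hat\theta_{(\alpha,1)}\|\le e^{\sqrt b}\,n^{-\alpha/(1+2\alpha)}\quad\text{for all }\alpha\le\tilde\alpha.
\]
Let $\alpha_*$ be the first grid point with $\alpha_*\ge\beta$. Proposition~\ref{prop:fixed} gives $\|\hat\theta_{(\alpha,1)}-\theta_0\|\preceq n^{-\alpha/(1+2\alpha)}$ for all $\alpha\le\alpha_*$. Hence $\tilde\alpha\ge\alpha_*$ when $b\ge b_0$. The error at $\tilde\alpha$ is then $\preceq e^{\sqrt b}r_0(\beta)$, and its $M$ is at most $n^\nu$. Apply \eqref{eq:conc}.
\end{proof}

\section{The local time and the noise}\label{sec:noise}

Write $\rho=\rho_{\theta_0}$ and $\bar L=T\rho$. For $\theta_0\in\Theta(\beta,b)$,
\begin{equation}\label{eq:rho}
|\log\rho(x)-\log\rho(y)|\le2Rb|x-y|^{1/2},\qquad e^{-b}\le\rho\le Cb^2.
\end{equation}
The first bound is the Cauchy--Schwarz inequality. It shows that $\rho\ge e^{-1}\max\rho$ on an arc of length $(2Rb)^{-2}$, which gives the upper bound on $\rho$. The lower bound holds because $\max\rho\ge1$.

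Put $\eta=n^{-1/3}$ and $L_\pm=(1\pm\eta)\bar L$. Define $G_\pm$ and $\|\cdot\|_{L_\pm}$ as for $L$.

\begin{lemma}\label{lem:lt}
The event $E=\{L_-\le L\le L_+\}$ has high probability.
\end{lemma}
\begin{proof}
Let $\mathcal L_t$ be the periodic local time of a standard Brownian motion. By \cite{Bo}, $t^{-1/2}(\mathcal L_t-t)$ converges weakly in $C(\mathbb T)$ as $t\to\infty$; see also \cite[Section 4]{PSZ}. We reduce the lemma to this result.

Let $\ell=\int_0^1\rho^{-1}\le e^b$ and $\varphi(x)=\ell^{-1}\int_0^x\rho^{-1}$. This is a scale function of $X$, and $\varphi(x+1)=\varphi(x)+1$. So $\varphi(X_t)=B_{\tau(t)}$ for a Brownian motion $B$, with $\tau(t)=\int_0^t\varphi'(X_u)^2du$. The occupation formula gives
\[
L(x)=\ell\rho(x)\,\mathcal L_{\tau(T)}(\varphi(x)).
\]
Integrating over $[0,1]$, we find $\int\rho\cdot(\mathcal L_{\tau(T)}\circ\varphi)=t_0$, where $t_0=T/\ell\ge n$.

Let $t_\pm=(1\pm\eta/3)t_0$. Since $\eta\sqrt{t_0}\ge n^{1/6}$, with high probability $\sup|\mathcal L_{t_\pm}-t_\pm|<\eta t_0/3$. Then $\mathcal L_{t_-}<t_0<\mathcal L_{t_+}$ everywhere. Local time increases with $t$, so the integral identity forces $t_-<\tau(T)<t_+$. Hence $|\mathcal L_{\tau(T)}/t_0-1|\le\eta$, which is the assertion.
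\end{proof}

For non-random $g$, the exponential supermartingale gives
\begin{equation}\label{eq:subg}
\E\big[e^{W(g)}1_E\big]\le\exp(\|g\|_{L_+}^2/2).
\end{equation}
We pass to quadratic forms by Gaussian integration, as in \cite{HKZ}. Let $H\ge0$ be a non-random operator on $\cH$, and suppose that $\Sigma=H^{1/2}G_+H^{1/2}$ has norm at most $\kappa$. For $0<\xi\le1/2$, integrate \eqref{eq:subg} over $g\sim N(0,\xi H/\kappa)$. This gives
\[
\E\big[e^{\xi\ip z{Hz}/(2\kappa)}1_E\big]\le\det(I-\xi\Sigma/\kappa)^{-1/2}.
\]
As $-\log(1-y)\le(1+\xi)y$ on $[0,\xi]$, Markov's inequality yields
\begin{equation}\label{eq:quad}
\PP\big(E,\ \ip z{Hz}>(1+\xi)\tr\Sigma+2\kappa x/\xi\big)\le e^{-x}.
\end{equation}

To make these bounds uniform in $\lambda$, round $p$ down to a multiple of $\eta/(4\log T)$, and $\log s^{-2}$ down to a multiple of $\eta/4$. The resulting precision $A^\circ$ satisfies $A^\circ\le A\le(1+\eta)A^\circ$. It takes at most $C\eta^{-2}(\log T)^3\le T$ values as $\lambda$ ranges over $\Lambda_1$. Let $S^\circ=(A^\circ+G_-)^{-1}$, and let $f^\circ$ minimise
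\[
\cE^\circ(f)=\ip f{A^\circ f}+\|f-\theta_0\|_{L_-}^2
\]
over $\cH$. These objects are non-random.

\begin{lemma}\label{lem:noise}
With high probability, $E$ holds and, for all $\lambda\in\Lambda_1$,
\begin{align}
\ip z{S^\circ z}&\le\big(1+2(\log T)^{-6}\big)\tr(S_\lambda G)+(\log T)^8,\label{eq:n1}\\
\|S^\circ z\|^2&\le C(M+\log T)/n,\label{eq:n2}\\
W(f^\circ-\theta_0)^2&\le C\,\cE^\circ(f^\circ)\log T.\label{eq:n3}
\end{align}
\end{lemma}
\begin{proof}
We use a union bound over $A^\circ$, with $x=2\log T$. For \eqref{eq:n1}, apply \eqref{eq:quad} with $H=S^\circ$, $\kappa=2$ and $\xi=(\log T)^{-6}$. On $E$ we have $\tr(S^\circ G_+)\le(\frac{1+\eta}{1-\eta})^2\tr(S_\lambda G)$. For \eqref{eq:n2}, take $H=(S^\circ)^2$ and $\xi=1/2$. Then $\Sigma\le2S^\circ$, and $S^\circ$ satisfies the bounds \eqref{eq:trace}. Finally, \eqref{eq:n3} follows from \eqref{eq:subg} by the Chernoff bound.
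\end{proof}

The next two sections work on this event.

\section{The behaviour of the marginal likelihood}

We prove Proposition~\ref{prop:mmle}. Divide the marginal likelihood by the likelihood at $\theta_0$, and let $K(\lambda)$ be minus twice the logarithm of the quotient. A Gaussian integral gives
\[
K(\lambda)=D_\lambda+\min_{f\in\cH}Q_\lambda(f),\qquad D_\lambda=\log\det(I+A^{-1}G),\qquad Q_\lambda(f)=\cE_\lambda(f)-2W(f-\theta_0).
\]
The minimum is attained at $\hat\theta_\lambda$. As in the diagonal models of \cite{SVZ,SV}, the point is that the determinant exceeds what is gained by fitting noise. Put $q_\lambda=\tr(S_\lambda G)$.

\begin{lemma}\label{lem:det}
For all $\lambda\in\Lambda_1$, $\ D_\lambda\le CpbN$, $\ q_\lambda\le CbN$ and $D_\lambda-q_\lambda\ge cb^{-4}N$.
\end{lemma}
\begin{proof}
Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $A^{-1}G$, and let $\Gamma=\max L\in[T,Cb^2T]$. Then $\mu_j\le\Gamma/a_j\le(CbN/j)^p$. The first two bounds follow by comparing $D_\lambda=\sum\log(1+\mu_j)$ and $q_\lambda=\sum\mu_j/(1+\mu_j)$ with integrals.

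The function $\psi(y)=\log(1+y)-y/(1+y)$ is increasing, and $\psi(y)\ge y^2/8$ on $[0,1]$. Since $A^{-1}\ge P_N/\Gamma$, the $\mu_j$ dominate the eigenvalues of $P_NGP_N/\Gamma$. These lie in $[0,1]$, and at most $N$ of them are non-zero. Their sum is at least $(N-2)T/\Gamma$, because $\phi_{2j-1}^2+\phi_{2j}^2=2$ and $\int L=T$. By the Cauchy--Schwarz inequality,
\[
D_\lambda-q_\lambda=\sum\psi(\mu_j)\ge\frac{(N-2)^2T^2}{8N\Gamma^2}\ge cb^{-4}N.\qedhere
\]
\end{proof}

For $f\in\cH$ we have
\begin{gather*}
\cE_\lambda(f)\ge\cE^\circ(f)=\cE^\circ(f^\circ)+\ip{f-f^\circ}{(A^\circ+G_-)(f-f^\circ)},\\
W(f-\theta_0)=W(f^\circ-\theta_0)+\ip z{f-f^\circ}.
\end{gather*}
By \eqref{eq:n3} and the Cauchy--Schwarz inequality,
\[
W(f-\theta_0)^2\le\zeta_\lambda\,\cE_\lambda(f),\qquad\zeta_\lambda=\ip z{S^\circ z}+C\log T.
\]
On $\Lambda_1$ we have $N\ge T^{1/(2+2\sqrt{\log T})}$, which exceeds every power of $\log T$. Hence \eqref{eq:n1} and Lemma~\ref{lem:det} give $\zeta_\lambda\le q_\lambda+o(b^{-4}N)$, uniformly in $\lambda$. In particular $\zeta_\lambda\preceq N$ and $D_\lambda-\zeta_\lambda\succeq N$. It follows that
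\begin{align*}
K(\lambda)&\ge D_\lambda-\zeta_\lambda+\big(\cE_\lambda(\hat\theta_\lambda)^{1/2}-\zeta_\lambda^{1/2}\big)^2\succeq N+\cE_\lambda(\hat\theta_\lambda),\\
K(\lambda)&\le D_\lambda+\zeta_\lambda+2\cE_\lambda(f)\preceq pN+\cE_\lambda(f)\qquad(f\in\cH).
\end{align*}
Since $K(\hat\lambda)\le K(\lambda')+2\log2$, this proves (i).

For (ii), note that $Q_{\lambda'}\le Q_{\hat\lambda}$, and that the quadratic part of $Q_{\lambda'}$ is at least $G$. Therefore
\begin{align*}
\tfrac n2\|\hat\theta_{\hat\lambda}-\hat\theta_{\lambda'}\|^2
&\le Q_{\lambda'}(\hat\theta_{\hat\lambda})-Q_{\lambda'}(\hat\theta_{\lambda'})
\le\min Q_{\hat\lambda}-\min Q_{\lambda'}\\
&\le D_{\lambda'}+2\log2\preceq p'N'.
\end{align*}
This completes the proof of Proposition~\ref{prop:mmle}. \qed

\section{The posterior mean for a given hyper-parameter}

We prove Proposition~\ref{prop:fixed}. A comparison of quadratic forms would lose a factor exponential in $b$. We avoid this with the following estimate. For differential operators such inequalities are called separation estimates \cite{EG}. Here we must also handle the truncation and the zero-mean constraint.

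\begin{lemma}\label{lem:sep}
For $\lambda$ as in Proposition~\ref{prop:fixed} and all $u\in\cH$,
\[
\|Au\|+\|Lu\|\preceq\|(A+G)u\|.
\]
\end{lemma}
\begin{proof}
Put $g=Au+P(\bar Lu)$, $Y=\|Au\|+\|\bar Lu\|$ and $\Delta=s^{-2}\|u\|_{p-1}$. Then
\begin{equation}\label{eq:split}
Au+\bar Lu=g+c_u+w,
\end{equation}
where $c_u=\int\bar Lu$ and $w$ is the projection of $\bar Lu$ onto the span of $\{\phi_k:k>T\}$.

\emph{Localisation.} Let $A_0$ be the Fourier multiplier with $A_0e^{2\pi ijx}=s^{-2}|2j|^pe^{2\pi ijx}$. By the mean value theorem, $\|(A-A_0)u\|\le C\Delta$.

By \eqref{eq:rho} there is a smooth partition of unity consisting of $O(b^2)$ functions $\omega$ with two properties. First, $\|\omega^{(j)}\|_\infty\le C_jb^{2j}$. Second, $|\bar L-l_\omega|\le l_\omega/2$ on the support of $\omega$, for some number $l_\omega>0$. As $A_0$ is non-negative,
\[
\|(A_0+\bar L)\omega u\|\ge\|(A_0+l_\omega)\omega u\|-\tfrac12l_\omega\|\omega u\|\ge\tfrac12l_\omega\|\omega u\|\ge\tfrac13\|\bar L\omega u\|.
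\]
For integers $j$ and $l\ne0$ we have $\big||j|^p-|l|^p\big|\le C|j-l|^p|l|^{p-1}$. The function $u$ has mean zero, and the Fourier coefficients of $\omega$ satisfy $\sum_j|j|^p|\hat\omega(j)|\preceq1$. Young's convolution inequality thus gives $\|A_0(\omega u)-\omega A_0u\|\preceq\Delta$. Sum over the partition, and use \eqref{eq:split} and $\|Au\|\le\|g\|+\|\bar Lu\|$. We obtain
\[
Y\preceq\|g\|+|c_u|+\|w\|+\Delta.
\]

\emph{The constant term.} Let $\check\rho=\rho_{-\theta_0}$, which is proportional to $1/\rho$. Then $\ip{\bar Lu}{\check\rho}=0$, so $c_u=\ip{Au-g-w}{\check\rho}$. By \eqref{eq:rho} applied to $-\theta_0$, we have $\check\rho\preceq1$ and $\|\check\rho'\|=2\|\theta_0\check\rho\|\preceq1$. Also $|\ip{Au}{\check\rho}|\le\Delta\|\check\rho'\|$. Hence $|c_u|\preceq\|g\|+\|w\|+\Delta$.

\emph{The high frequencies.} Take a real Schwartz function $\Phi$ with $\int\Phi=1$ such that $\int\Phi(t)e^{-2\pi iyt}dt=0$ for $|y|>1/8$. Then $\tilde L(x)=\int\Phi(t)\bar L(x-t/T)\,dt$ is a trigonometric polynomial of degree at most $T/8$. Splitting the integral at $|t|=\sqrt T$ and using \eqref{eq:rho},
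\[
|\tilde L/\bar L-1|\le CbT^{-1/4}+e^b\int_{|t|>\sqrt T}|\Phi|\preceq T^{-1/4}.
\]
The product $\tilde LP_{T/2}u$ has no components with $k>T$. Moreover, $T\|u-P_{T/2}u\|\le(2N/T)^p\|Au\|$. Since $N\le T^{1-c}$, after decreasing $c$ if necessary,
\[
\|w\|\le\|(\bar L-\tilde L)u\|+\|\tilde L(u-P_{T/2}u)\|\preceq T^{-c}Y.
\]

\emph{Conclusion.} Absorbing this last term, we have $Y\le b^{C_1}(\|g\|+\Delta)$ for a constant $C_1$. For $y>0$ we have $k^{p-1}\le k^p/y+y^{p-1}$. Also $s^{-2}\|u\|\le\|g\|$, because $\ip gu\ge\ip{Au}u\ge s^{-2}\|u\|^2$. Thus $\Delta\le Y/y+y^{p-1}\|g\|$. The choice $y=2b^{C_1}$ gives $Y\preceq\|g\|$.

Finally, on $E$ we have $\|Lu\|\le2\|\bar Lu\|$ and $\|g-(A+G)u\|\le\eta Y$. The latter term can be absorbed too.
\end{proof}

Write $S=S_\lambda$. Taking adjoints in Lemma~\ref{lem:sep}, the operators $SA$ and $SPL$ have $L^2$ operator norms $\preceq1$. With $f=P_M\theta_0$, formula \eqref{eq:post} gives
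\[
\hat\theta_\lambda-\theta_0=-SAf+(SPL-I)(\theta_0-f)+Sz.
\]
The first term vanishes if $M<1$. Otherwise, by \eqref{eq:trace},
\[
\|SAf\|^2\le4\sum_{k\le M}(k/M)^{2p}\ip{\theta_0}{\phi_k}^2\preceq M^{-2(\beta\wedge p)}.
\]
The second term has norm $\preceq\|\theta_0-f\|\preceq(M\vee1)^{-\beta}$. For the third, the resolvent identity gives
\[
Sz=S^\circ z+SA\,(A^{-1}A^\circ-I)S^\circ z+SPL\,(L_-/L-1)S^\circ z.
\]
So $\|Sz\|^2\preceq(M+\log T)/n$, by \eqref{eq:n2}. The term $(\log T)/n$ is at most $M/n$ if $M\ge\log T$, and at most $(M\vee1)^{-2\beta}$ otherwise. This proves Proposition~\ref{prop:fixed}. \qed

\section{The unfavourable drifts}\label{sec:drifts}

We prove Proposition~\ref{prop:drifts}. Let $\theta_0=\theta_*+g$, where $g\in\mathring L^2(\mathbb T)$ and $\|g\|_\beta\le1$. Then $\|\theta_0\|_\beta\le\pi(b-1)/\sqrt8+1\le2b$, and
\[
\log\rho(x)=-(b-1)\sin^2\pi x+2\int_0^xg+\text{const}.
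\]
The function $2\int_0^xg$ has oscillation at most $\int_0^1|g|\le1$. So $\theta_0\in\Theta(\beta,b)$, and by \eqref{eq:rho},
\[
\bar L(x)\approx Te^{-b\sin^2\pi x}=ne^{b\cos^2\pi x}.
\]
Put $\chi_0(x)=\cos^{2d}\pi x$. Since $\chi\le e^{-b\cos^2\pi x}$ and $\chi_0\le e^{-b\sin^2\pi x}$, we have
\begin{equation}\label{eq:local}
\bar L\chi\preceq n,\qquad\chi_0/\bar L\preceq1/T.
\end{equation}
On $E$ the same bounds hold for $L$.

Both $\chi$ and $\chi_0$ are cosine polynomials of degree $d$, with values in $[0,1]$ and integrals at least $cd^{-1/2}$. For $k>2d$, their products with $\phi_k$ involve only those $\phi_j$ with $|j-k|\le2d$, and $\|e_k\|=1$. Hence functions $e_k$ whose indices are more than $4d$ apart are orthonormal. Every $e$ in the span of such a family has the form $\chi u/\|\chi\|$ with $\|u\|=\|e\|$. By \eqref{eq:local}, on $E$ it satisfies
\begin{equation}\label{eq:Le}
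\|Le\|\le2\|\bar Le\|\preceq n\|e\|.
\end{equation}

Both perturbations in the proposition have $\|g\|_\beta\le1$, so both drifts lie in $\Theta(\beta,b)$. We use three further facts. First, $\ip{\theta_*}{A\theta_*}\preceq TN^{-p}\le N$ on $\Lambda_1$. Second, $a_j/a_m\in[1/2,2]$ for $|j-m|\le2d$, because $pd/m\to0$. Third, by \eqref{eq:post},
\begin{equation}\label{eq:normal}
\ip{\hat\theta_\lambda-\theta_0}{Ae+Le}=W(e)-\ip{\theta_0}{Ae}\qquad(e\in\cH).
\end{equation}

\emph{Part (i).} The bound on $\cE_\lambda(\theta_*)$ follows from the first fact and \eqref{eq:Le}. Suppose that $M\le m$, so that $a_m\ge n$. Then
\[
\|Ae_m+Le_m\|\preceq a_m,\qquad\ip{\theta_0}{Ae_m}\ge(2m)^{-\beta}a_m/2.
\]
By \eqref{eq:subg}, \eqref{eq:Le} and $nm^{-2\beta}\ge T^c$, with high probability $|W(e_m)|\le T^{c/4}\sqrt n\le(2m)^{-\beta}n/4$. Now \eqref{eq:normal} with $e=e_m$ gives $\|\hat\theta_\lambda-\theta_0\|\succeq m^{-\beta}$.

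\emph{Part (ii).} The upper bound follows from $\cE_\lambda(\theta_0)=\ip{\theta_*}{A\theta_*}+m^{-2\beta}a_m$. For the lower bound, take $e=\chi_0\phi_m$. Then $\ip{\theta_0}e=m^{-\beta}\int\chi_0\succeq m^{-\beta}$. Write $\theta_0=(\theta_0-f)+f$. By the Cauchy--Schwarz inequality and \eqref{eq:local},
\[
\ip{\theta_0}e^2\le\cE_\lambda(f)\Big(\int e^2/L+\ip e{A^{-1}e}\Big)\preceq\cE_\lambda(f)\,(1/T+1/a_m).
\]
Since $a_m=T(m/N)^p$, this is the claim.

\emph{Part (iii).} Let $\mathcal F$ be the span of the $e_k$ with $k\in5d\mathbb N$ and $k+2d<m_0$. Its dimension $J$ satisfies $J\approx m_0$. Its elements involve neither $\phi_1$ nor $\phi_m$, so $\ip{\theta_0}{Ae}=0$ for $e\in\mathcal F$. If $M\ge m_0$, then also $\|Ae\|\le n\|e\|$ on $\mathcal F$.

Choose a non-random basis $u_1,\dots,u_J$ of $\mathcal F$ that is orthonormal for the weight $\bar L$. On $E$, the quadratic covariation matrix of any pair $(W(u_i),W(u_j))$, $i\ne j$, is within $\eta$ of the identity. By the central limit theorem for continuous local martingales, every sequence of such pairs converges in law to a standard normal vector. The convergence is therefore uniform over pairs.

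Consequently, the proportion of indices with $|W(u_i)|\ge1/2$ has vanishing variance, and its mean tends to $\PP(|Z_1|\ge1/2)>1/2$. So $U=\sum_iW(u_i)^2\ge J/8$ with high probability. This event does not depend on $\lambda$.

Take $e=\sum_iW(u_i)u_i$. Then $W(e)=U$ and $n\|e\|^2\le\int e^2\bar L=U$. By \eqref{eq:normal} and \eqref{eq:Le},
\[
U\preceq\|\hat\theta_\lambda-\theta_0\|\,n\|e\|\le\|\hat\theta_\lambda-\theta_0\|\sqrt{nU}.
\]
Hence $\|\hat\theta_\lambda-\theta_0\|^2\succeq U/n\succeq m_0/n$. \qed

\section{Discussion}

By \eqref{eq:hell}, all three posterior means attain $T^{-\beta/(1+2\beta)}$, up to a power of $b$, in the normalised Hellinger metric $T^{-1/2}\|\cdot\|_L$. The exponential losses occur in the $L^2$ metric of \cite{W}, which gives the barrier the same weight as the well.

Two mechanisms produce them. A feature on the barrier can be ignored, because resolving it requires many more frequencies in the well. An oscillation detected in the well can make the posterior fit noise on the barrier. Joint selection is the most exposed to the second mechanism, since it can respond with a large $\alpha$, for which $M$ is close to $N$. Theorem~\ref{thm:nogo} shows that a set $\Lambda$ satisfying \eqref{eq:range} that removes the first effect at one smoothness level suffers the second at slightly higher levels.

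We have not determined the factors of size $e^{o(b)}$, and the rule in Theorem~\ref{thm:minimax} uses a bound on the barrier. Our lower bounds concern the family $\Pi_\lambda$ and the MMLE. They leave open whether marginal likelihood can reach the minimax rate with a richer family, such as one with a separate variance for each dyadic block of frequencies.

\end{document}
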